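# Privacy-Preserving Matrix Completion: Optimal Rates with an Untrusted Server via Damped Power Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies low-rank matrix completion under Local Differential Privacy (LDP), where $n$ users each rate $w$ of $d$ items and hide all their data from the server. Earlier tight guarantees concern non-adaptive protocols for block models. For bounded matrices of rank $r$ and $w\gtrsim r\log^3 d$, we show that the minimax mean squared error is
$$\Theta\Big(\min\Big\{1,\ \frac rw+\frac{rd}{\epsilon\sqrt{nw}}\Big\}\Big).$$
The upper bound needs no incoherence or spectral gap, and is attained by an efficient protocol in which each user sends at most one bit. The lower bound holds for fully interactive protocols. We also show that the privacy term decays as $1/n$ when the users are incoherent, and we determine the optimal rate of one-round protocols, which need a factor $d/w$ more users.

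## 1 Introduction

Matrix completion is the standard model of collaborative filtering. Each user rates a few items from a large catalog, and the other ratings are predicted by assuming that the rating matrix has low rank (Candès & Recht, 2009; Koltchinskii et al., 2011). Both the ratings and the list of rated items are sensitive.

Differential Privacy (DP) limits what a computation reveals about any one person (Dwork et al., 2006). With a *Trusted Server*, users hand over their ratings and only the published model must be private. With an *Untrusted Server*, their messages must already be private. This is Local DP (LDP) (Kasiviswanathan et al., 2011), and it is our focus. The server learns a model of the items, and each user combines it with their own ratings to make predictions.

The sample complexity of this task was studied by Banerjee et al. (2015), for a block model with a constant number of clusters. When each user rates a small number $w$ of the $d$ items, they show that non-adaptive protocols need $\Omega(d^2/w)$ users. They match this up to a logarithm under a separability condition on the clusters. Their lower bound for adaptive queries is only nearly linear in $d$.

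This leaves a basic question: *How many users does an untrusted server need in order to complete a general low-rank matrix, and how much does interaction help?*

We answer it in terms of the rank $r$, the privacy level $\epsilon\le1$, and
$$\kappa:=\frac{rd}{\epsilon\sqrt{nw}}.$$
For $r\log^3d\lesssim w\le d$, the minimax mean squared errors are as follows, each capped at $1$.

| Protocols | Preferences | Minimax error | Tight up to |
|---|---|---|---|
| Fully interactive | bounded, rank $r$ | $r/w+\kappa$ | a constant |
| Fully interactive | also $\mu$-incoherent users | $r/w+\min\{\kappa,\mu\kappa^2\}$ | see below |
| One round | either class | $r/w+\kappa\sqrt{d/w}$ | a constant |

The second row is tight up to a constant unless $\kappa^2$ is within a factor $\log^3d$ of $r/w$. In that window our bounds differ by at most $O(\log^{3/2}d)$.

Thus a small error $\alpha\gtrsim r/w$ requires $\Theta\big(r^2d^2/(\epsilon^2w\alpha^2)\big)$ users. No amount of interaction removes the quadratic dependence on the catalog size, and without interaction the dependence is cubic.

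Our protocol builds on the noisy power method (Hardt & Price, 2014). We add a damping step that deliberately keeps the iterate weakly correlated with the users' preferences until the last few iterations. The early messages then have low sensitivity, so all iterations together cost about as much as the last one.

**Related Work.** With a trusted server, private matrix completion was analyzed by Jain et al. (2018) and Chien et al. (2021). With an untrusted server, Zheng (2016) perturbs individual ratings, and Shin et al. (2018) privatize the gradients of a factorization. These works do not give minimax rates for the local model.

Local low-rank factorization and PCA were studied by Upadhyay (2018) and Wang & Xu (2020), and federated PCA by Li et al. (2024). There the data vectors are fully observed, so the dependence on $w$ does not arise. Gap-free guarantees for the noisy power method appear in Balcan et al. (2016).

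We use several known tools. Our randomizer is a public-coin form of the one in Duchi et al. (2018). The damping step adapts the recursive preconditioning of Kamath et al. (2019). Adding Gaussian noise before normalizing an iterate follows Hardt (2014). Our interactive lower bound combines the Assouad–Bessel argument of Acharya et al. (2023), the product form of transcripts (Duchi & Rogers, 2019), and the rare-subpopulation device of Duchi et al. (2018).

## 2 Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $L:=\log d$. The letters $c,C$ denote positive absolute constants that may change between lines. A random matrix $E$ is *$\nu$-subgaussian* if $\|\langle E,U\rangle\|_{\psi_2}\le\nu\|U\|_F$ for every fixed $U$. Throughout, $0<\epsilon\le1$, $2\le w\le d$ and $1\le r\le d$.

### 2.1 Matrix Completion

User $i\in[n]$ has a preference vector $\theta_i\in[-1,1]^d$ and a dataset $S_i$ of $w$ pairs $(j,y)$. Given $\theta_i$, the pairs are i.i.d., the item $j$ is uniform on $[d]$, and the rating $y\in[-1,1]$ has conditional mean $\theta_{ij}$. The users are i.i.d. from an unknown distribution. We write
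$$x:=\theta/\sqrt d,\qquad \Sigma:=\mathbb E\,xx^\top,$$
so that $\|x\|\le1$ and $\Sigma_{jj}\le1/d$.

**Assumptions:** For $\mu\in[1,\infty]$, the class $\mathcal D(r,\mu)$ contains the instances with two properties.

**Low Rank:** $\operatorname{rank}\Sigma\le r$.

**User Incoherence:** $x^\top\Sigma^+x\le\mu r$ almost surely. This is vacuous for $\mu=\infty$.

User $i$ computes a prediction $\hat\theta_i$ from $S_i$ and the public transcript $\Pi$. The risk is
$$\mathcal R:=\frac1{nd}\sum_{i=1}^n\mathbb E\|\hat\theta_i-\theta_i\|^2 .$$

Each user splits their data into two halves of size $w':=\lfloor w/2\rfloor$. From the first half they form two estimates of $x$:
$$v:=\frac{\sqrt d}{w'}\sum_{l=1}^{w'}y_le_{j_l},\qquad u_j:=\frac{\text{first rating of item }j}{p\sqrt d}.$$
Here $p:=1-(1-1/d)^{w'}$, and $u_j:=0$ if $j$ does not occur in this half. The second half gives $v',u'$ in the same way. These estimates satisfy the following (proof in Appendix B.1):

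**Lemma 2.1.** *Given $\theta$, the pairs $(u,v)$ and $(u',v')$ are i.i.d., both $u$ and $v$ have mean $x$, and*
$$\operatorname{Cov}(v\mid\theta)\preceq\tfrac3wI,\qquad\|v\|^2\le d,\qquad\|u\|^2\le12d/w .$$

### 2.2 Local Differential Privacy

In a *fully interactive* protocol, public coins and earlier messages determine who speaks next. A user may speak many times and keep a private state. Given the public coins, the probability of a transcript factors as $\prod_iq_i(\Pi\mid S_i)$, where $q_i$ is the product of the conditional probabilities of user $i$'s messages. We assume that protocols halt. We write sums over messages, which become integrals if the messages are continuous.

**Definition 2.2.** A protocol is *$\epsilon$-LDP* if $q_i(\Pi\mid S)\le e^\epsilon q_i(\Pi\mid S')$ for all $i$, $\Pi$, $S$, $S'$ and all public coins. It has *one round* if every message depends only on its sender's data and on public and private coins.

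Let $\mathcal R_{\rm new}$ be the risk when each user's prediction rule is applied to an independent user who did not take part. Privacy makes the two risks comparable (proof in Appendix B.2):

**Lemma 2.3.** *Every $\epsilon$-LDP protocol satisfies $e^{-\epsilon}\mathcal R_{\rm new}\le\mathcal R\le e^\epsilon\mathcal R_{\rm new}$.*

### 2.3 Lower Bounds

Our first result sets the target rate (proof in Appendix B.3):

**Theorem 2.4.** *For every fully interactive $\epsilon$-LDP protocol, some instance in $\mathcal D(r,\mu)$ has*
$$\mathcal R\ge c\min\Big\{1,\ \frac rw+\min\{\kappa,\mu\kappa^2\}\Big\}.$$

*Proof Sketch.* The term $r/w$ is the cost of estimating a user's own $r$ coefficients. For the other term, let a fraction $f$ of the users belong to $r$ types with random preferences $\pm\gamma$, and let the rest be indifferent. Under LDP, the information about a typical sign is $O(f^2\gamma^2/\kappa^2)$, while failing to learn the signs costs $f\gamma^2$. We optimize over $f\ge1/\mu$ and $\gamma$. ∎

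## 3 The Noisy Power Technique

### 3.1 A One-Bit Randomizer

Suppose a user holds a matrix $X$ with $\|X\|_F\le R$. The public coins give this user a fresh standard Gaussian matrix $G$. The user sends $b\in\{\pm1\}$ with
$$\mathbb E[b\mid G,X]=\tanh(\epsilon/2)\,\frac{\|X\|_F}R\operatorname{sign}\langle G,X\rangle,\tag{1}$$
and the server forms $\hat X:=R\sqrt{\pi/2}\,\coth(\epsilon/2)\,bG$. This estimate has the following properties (proof in Appendix C):

**Lemma 3.1.** *The bit $b$ is $\epsilon$-LDP. For $B$ i.i.d. users, the average of the $\hat X$ minus $\mathbb EX$ is $CR/(\epsilon\sqrt B)$-subgaussian.*

### 3.2 Private Matrix Products

The power method repeatedly multiplies a $d\times k$ matrix $Z$ by $\Sigma$. Put $h:=Z^\top v$ and $h':=Z^\top v'$. Lemma 2.1 gives $\mathbb E\,u'h^\top=\Sigma Z$ and $\mathbb E\,hh'^\top=Z^\top\Sigma Z$. For a radius $\tau$, this yields two queries. Each averages $\hat X$ over a batch of unused users.

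- $\mathrm{Prod}(Z)$ uses $X=u'h^\top\mathbf 1\{\|h\|\le\tau\}$ and $R=\tau\sqrt{12d/w}$.
- $\mathrm{Gram}(Z)$ uses $X=hh'^\top\mathbf 1\{\|h\|,\|h'\|\le\tau\}$ and $R=\tau^2$, and symmetrizes the result.

To have noise $\eta$ in operator norm, $\mathrm{Prod}$ uses about $\tau^2d^2/(\epsilon^2w\eta^2)$ users. The query $\mathrm{Gram}$ is much cheaper, since its output is only $k\times k$.

## 4 Our Approach

### 4.1 The Challenge of Sparse Ratings

To reach error $r\eta$, it suffices to capture the eigenvectors of $\Sigma$ whose eigenvalues exceed $C\eta$. Two natural methods do this with too many users.

**Alternative 1:** Estimate all of $\Sigma$ in one round, using $X=uu'^\top$. Both factors have norm of order $\sqrt{d/w}$, so we pay for the sparsity twice. Every one-round protocol suffers this loss (proof in Appendix F):

**Theorem 4.1.** *For every $\mu\in[1,\infty]$, the minimax risk of one-round $\epsilon$-LDP protocols over $\mathcal D(r,\mu)$ is $\Theta\big(\min\{1,\ r/w+\kappa\sqrt{d/w}\}\big)$.*

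**Alternative 2:** Run the power method with orthonormal iterates. Weak directions need about $\log d$ iterations to emerge, but strong ones emerge early and force $\tau\approx1$ from then on. We therefore pay full price for $\log d$ iterations. Moreover, $\tau$ does not shrink when the users are incoherent.

### 4.2 Damping

We multiply the iterate $Q$ by a contraction $W$ so that $Z=QW$ satisfies $Z^\top\Sigma Z\preceq\eta\beta_tI$. This holds the strong directions back while the weak ones catch up. The level $\beta_t$ stays at $1/L$ for most of the run and doubles in each of the last iterations, so $\sum_t\beta_t=O(1)$.

In the rest of Sections 4 and 5 we assume $w\ge C_0rL^3$. We set
$$k:=8r,\qquad T:=\lceil\log_2d\rceil+1,\qquad J:=\lceil\log_2(5d^2)\rceil,\qquad\beta_t:=\max\{1/L,\,2^{t-T}\},$$
$$\eta:=\frac1w+\frac{C_3}r\Big(\min\{\kappa,\mu\kappa^2\}+\kappa\sqrt{rL^3/w}\Big),\qquad\sigma:=\frac{c_0\eta}{\sqrt d},\qquad a:=\min\{1,\mu r\eta\},$$
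$$\tau_t:=2\sqrt{a\beta_t}+C_1L\sqrt{r/w},\qquad B_t:=\Big\lceil\frac{C_2\tau_t^2d^2}{\epsilon^2w\eta^2}\Big\rceil .$$
The absolute constants are fixed in order: first $c_0$ small, then $C_1,C_2,C_3,C_0$ large. In particular, $d$ is large. We assume $r\eta\le1$, since otherwise predicting zero already has risk at most $r\eta$.

The query $\mathrm{Prod}_t$ uses $B_t$ users, and $\mathrm{Gram}_t$ uses $\lceil B_t/J\rceil$ users. Both use the radius $\tau_t$.

Given $Q$, we seek $W$ that makes
$$H(W):=W^\top\Big(I+\frac{Q^\top\Sigma Q}{\eta\beta_t}\Big)W$$
comparable to $I$. The procedure $\mathrm{Damp}_t(Q)$ starts from $W=\sqrt{\eta\beta_t/2}\,I$ and repeats the following update $J$ times:
$$D:=W^\top W+\frac{\mathrm{Gram}_t(QW)}{\eta\beta_t}+\frac I4,\qquad W\leftarrow WD^{-1/2}.\tag{2}$$
An update is skipped if $D$ is not positive definite.

### 4.3 Error & Sensitivity Analysis

Let $P_\ge$ and $P_<$ project onto the eigenvectors of $\Sigma$ with eigenvalues in $[\eta,\infty)$ and $(0,\eta)$, respectively.

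**Definition 4.2.** A $d\times k$ matrix $Z$ is *regular* if
$$\|Z\|\le1,\qquad\max_j\|Z^\top e_j\|\le3\sqrt{w/d},\qquad\|P_<Z\|\le L^{-1/2}.$$
It is *$t$-damped* if, in addition, $Z^\top\Sigma Z\preceq\eta\beta_tI$.

Damped matrices are rarely truncated, so the queries are accurate (proof in Appendix D.1):

**Lemma 4.3.** *Let $Z$ be fixed and $t$-damped. Then $\mathrm{Prod}_t(Z)-\Sigma Z$ is $2\sigma$-subgaussian. With probability at least $1-d^{-10}$, also $\|\mathrm{Gram}_t(Z)-Z^\top\Sigma Z\|\le\eta\beta_t/8$.*

The damping procedure reaches its target (proof in Appendix D.2):

**Lemma 4.4.** *Let $Q$ be fixed and regular. With probability at least $1-Jd^{-10}$, the matrix $W=\mathrm{Damp}_t(Q)$ satisfies $\frac12I\preceq H(W)\preceq I$, and $QW$ is $t$-damped.*

Finally, a power step preserves regularity, with no incoherence assumption on the items (proof in Appendix D.3):

**Lemma 4.5.** *Let $Z$ be regular and let $Y=\Sigma Z+F$, where*
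$$\|F\|\le\eta,\qquad\max_j\|F^\top e_j\|\le\eta\sqrt{w/d},\qquad\|P_<F\|\le\eta L^{-1/2}.\tag{3}$$
*Then $Q=Y(Y^\top Y+4\eta^2I)^{-1/2}$ is regular.*

## 5 Damped Power Iterations with an Untrusted Server

Algorithm 1 combines these steps. The $\Gamma_t$ are independent $d\times k$ standard Gaussian matrices drawn by the server.

> **Algorithm 1: Damped Power Iterations**
>
> **Inputs:** $n,d,w,r,\mu,\epsilon$, with $\mu=\infty$ if no bound is known. If $r\eta>1$, predict zero and stop.
>
> **Initialize:** $Y_1=\sigma\Gamma_1$.
>
> **For** $t=1,\dots,T$:
> 1. Set $Q_t=Y_t(Y_t^\top Y_t+4\eta^2I)^{-1/2}$. If $t=T$, exit the loop.
> 2. Set $W_t=\mathrm{Damp}_t(Q_t)$ and $Z_t=Q_tW_t$.
> 3. Set $Y_{t+1}=\mathrm{Prod}_t(Z_t)+\sigma\Gamma_{t+1}$.
>
> **Output:** The server publishes $Q_T$. Each user predicts $\hat\theta=\sqrt d\,Q_TQ_T^\top v$.

### 5.1 Privacy Guarantees

Privacy does not depend on the statistical assumptions (proof in Appendix E.1):

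**Theorem 5.1.** *Algorithm 1 contacts at most $n$ users in $O(\log^2d)$ rounds, receives one bit from each, and is $\epsilon$-LDP.*

*Proof Sketch.* Each user answers at most once, through (1). The number of users is governed by $\sum_t\tau_t^2=O(a+rL^3/w)$, and $\eta$ is chosen to make that number at most $n$. ∎

### 5.2 Convergence Guarantees

Our main result bounds the risk (proof in Appendix E.2):

**Theorem 5.2.** *Let $C_0r\log^3d\le w\le d$. On every instance in $\mathcal D(r,\mu)$, Algorithm 1 has*
$$\mathcal R\le C\Big(\frac rw+\min\{\kappa,\mu\kappa^2\}+\kappa\sqrt{\frac{r\log^3d}w}\Big).$$
*In particular, the minimax risk over $\mathcal D(r,\infty)$ is $\Theta(\min\{1,\ r/w+\kappa\})$.*

*Proof Sketch.* Lemmas 4.3–4.5 keep all the queried matrices damped. For each eigenvalue $\lambda$ we track a diagonal entry of the inverse of the overlap matrix between $Y_t$ and the range of $\Sigma$. If $\lambda\ge C\eta$, one iteration divides the expectation of this entry by four and adds $O(\eta/(\lambda\beta_t))$. Since $\beta_t$ at most doubles, the early damping is forgotten. Each eigenvector therefore contributes $O(\eta)$ to the error. ∎

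For finite $\mu$, note that the last term in the bound is at most $\kappa$. It is at most $\kappa^2$ when $\kappa^2\ge rL^3/w$, and at most $r/w$ when $\kappa^2\le r/(wL^3)$. It never exceeds $L^{3/2}(\kappa^2+r/w)$. With Theorem 2.4, this gives the second row of the table.

## 6 Conclusion

We determined the minimax rate of matrix completion with an untrusted server, both with and without interaction. Interaction saves a factor $d/w$ in the number of users, and it is needed to benefit from incoherence.

The exact logarithmic factors remain open in two ranges. One is the window around $\kappa^2=r/w$ for incoherent users. The other is $w<C_0r\log^3d$, where predicting zero is within $O(\log^3d)$ of Theorem 2.4. We have not treated non-uniform item popularity or $\epsilon>1$.

## A Additional Theorems and Lemmas

**Lemma A.1.** *If an $m\times m'$ matrix $E$ is $\nu$-subgaussian, then $\mathbb P\{\|E\|>C\nu(\sqrt m+\sqrt{m'}+s)\}\le2e^{-s^2}$ for all $s\ge0$.*

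*Proof.* Take $1/4$-nets of the two unit spheres, of sizes at most $9^m$ and $9^{m'}$. The norm is at most twice the largest value of $y^\top Ez$ over the nets. A union bound finishes the proof (Vershynin, 2018, Section 4.4). ∎

**Lemma A.2** (Pinelis, 1994). *Let $\zeta_l$ be independent mean-zero Euclidean vectors with $\|\zeta_l\|\le b$ and $\sum_l\mathbb E\|\zeta_l\|^2\le s^2$. Then $\mathbb P\{\|\sum_l\zeta_l\|\ge y\}\le2\exp\big(-y^2/(2s^2+2by/3)\big)$.*

**Lemma A.3** (Halko et al., 2011, Proposition A.3). *If $G$ is an $m\times m'$ standard Gaussian matrix with $m'\ge m\ge2$, then for $y>0$,*
$$\mathbb P\Big\{\frac1{s_{\min}(G)}\ge\frac{e\sqrt{m'}}{m'-m+1}\,y\Big\}\le y^{-(m'-m+1)}.$$

**Lemma A.4.** *Let $M$ be a fixed $s\times8r$ matrix with $s\le r$. Let $A=M+E+\sigma\Gamma$, where $E$ is $2\sigma$-subgaussian and $\Gamma$ is an independent standard Gaussian matrix. Then $\mathbb E\,s_{\min}(A)^{-2}\le C/\sigma^2$, and $MM^\top\preceq\chi AA^\top$ for a random scalar $\chi$ with $\mathbb E\chi\le C$.*

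*Proof.* Condition on $E$. Choose a matrix $O$ with $7r$ orthonormal columns in the kernel of $M+E$. Then $s_{\min}(A)\ge s_{\min}(AO)=\sigma s_{\min}(\Gamma O)$, and $\Gamma O$ is standard Gaussian.

Pad $\Gamma O$ to $2r$ rows with independent Gaussians, which can only decrease $s_{\min}$. Lemma A.3 then applies with exponent $5r+1\ge6$, and gives $\mathbb E\,s_{\min}(A)^{-4}\le C/(\sigma^4r^2)$. This proves the first claim.

For every vector $y$,
$$\|M^\top y\|\le\|A^\top y\|+\|A-M\|\|y\|\le\Big(1+\frac{\|A-M\|}{s_{\min}(A)}\Big)\|A^\top y\|.$$
Let $\chi$ be the square of the bracket. Lemma A.1 gives $\mathbb E\|A-M\|^4\le C\sigma^4r^2$, so $\mathbb E\chi\le C$ by Cauchy–Schwarz. ∎

**Lemma A.5.** *Let $z$ be a uniform sign, and let an observation $O$ have law $P_\pm$ given $z=\pm1$. Every estimator of $\gamma z$ from $O$ has mean squared error at least $\gamma^2(1-\mathrm{TV}(P_+,P_-))$, and at least $\gamma^2(1-2I(z;O))$.*

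*Proof.* Put $m=\mathbb E[z\mid O]$. The optimal error is $\gamma^2(1-\mathbb Em^2)$. We have $\mathbb Em^2\le\mathbb E|m|=\mathrm{TV}(P_+,P_-)$, and Pinsker's inequality gives $\mathbb Em^2\le2I(z;O)$. ∎

## B Proofs of Section 2

### B.1 Proof of Lemma 2.1

Independence and unbiasedness follow from the definitions, since $p$ is the probability that a given item occurs in a half. Also $\operatorname{Cov}(v\mid\theta)\preceq(d/w')\mathbb E\,e_je_j^\top=I/w'$ and $w'\ge w/3$. The triangle inequality gives $\|v\|\le\sqrt d$. Finally, $p\ge1-e^{-w'/d}\ge w'/(2d)$, so $\|u\|^2\le w'/(p^2d)\le4d/w'$. ∎

### B.2 Proof of Lemma 2.3

Fix the instance and the public coins. Given $(\theta_i,S_i)$, the probability of $\Pi$ is $q_i(\Pi\mid S_i)\prod_{i'\ne i}\mathbb E\,q_{i'}(\Pi\mid S_{i'})$. This is within a factor $e^{\pm\epsilon}$ of its average over $S_i$. Hence the joint law of $\Pi$ and $(\theta_i,S_i)$ is within $e^{\pm\epsilon}$ of the product of the marginals. The claim follows because the loss is nonnegative. ∎

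### B.3 Proof of Theorem 2.4

By Lemma 2.3 it suffices to bound $\mathcal R_{\rm new}$, and we may treat the two terms separately. We fix the public coins. In all our instances the ratings lie in $\{\pm1\}$. Such ratings with means $\gamma$ and $-\gamma$ have $\chi^2$-divergence $4\gamma^2/(1-\gamma^2)$.

**The term $r/w$.** Take $r$ disjoint blocks of $\lfloor d/r\rfloor$ items. They cover at least $d/2$ items. On each block, let $\theta$ equal $\gamma$ times an independent uniform sign, where $\gamma^2=\min\{1,r/w\}/16$. Let $\theta$ vanish elsewhere. Then $x^\top\Sigma^+x=r$, so the instance lies in $\mathcal D(r,1)$.

The transcript is independent of a new user's signs. Flipping one sign changes the law of that user's data by at most $5\gamma^2w/r\le5/16$ in KL divergence, and hence by at most $1/2$ in total variation. Lemma A.5, applied with the other signs revealed, gives $\mathcal R_{\rm new}\ge\gamma^2/4$.

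**The privacy term.** Let $z\in\{\pm1\}^{r\times d}$ be uniform, with rows $z_s$. With probability $f$, a user has a uniform type $s\in[r]$ and $\theta=\gamma z_s$. Otherwise $\theta=0$. Choose
$$(f,\gamma)=\begin{cases}(\min\{1,\kappa\},\ 1/10)&\text{if }\kappa\ge1/\mu,\\(1/\mu,\ \mu\kappa/10)&\text{otherwise.}\end{cases}$$
Then $f\ge1/\mu$, $\gamma\le1/10$, $f\gamma\le\kappa/10$, and $f\gamma^2=\min\{1,\kappa,\mu\kappa^2\}/100$. Every $x$ in the support satisfies $\Sigma\succeq(f/r)xx^\top$, so $x^\top\Sigma^+x\le r/f\le\mu r$.

*One user.* Fix $z$, and let $\mathbb E_s$ denote expectation over the data of a user of type $s$. Let $1+\phi_{sj}$ be the likelihood ratio of these data when $z_{sj}$ is flipped. For $j\ne j'$, the product $(1+\phi_{sj})(1+\phi_{sj'})$ is the likelihood ratio for flipping both signs. Thus, for fixed $s$, the $\phi_{sj}$ have mean zero and are orthogonal under $\mathbb E_s$. Moreover,
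$$\mathbb E_s\phi_{sj}^2=\Big(1+\frac{4\gamma^2}{(1-\gamma^2)d}\Big)^w-1\le\frac{5\gamma^2w}d .$$

Fix a user $i$ and a transcript of positive probability, and write $q=q_i(\Pi\mid\cdot)$. Its values lie in $[q_{\min},e^\epsilon q_{\min}]$. Under any law, therefore,
$$\operatorname{Var}q\le(e^\epsilon-1)^2q_{\min}^2/4\le\epsilon^2q_{\min}^2.\tag{4}$$
Let $z^{sj}$ be $z$ with one sign flipped, and define
$$\delta_{i,sj}:=\frac{\mathbb E_{z^{sj}}q}{\mathbb E_zq}-1=\frac fr\cdot\frac{\mathbb E_s[q\,\phi_{sj}]}{\mathbb E_zq}.$$
Bessel's inequality for each $s$, together with (4), gives
$$\sum_{s,j}\delta_{i,sj}^2\le\frac{5f^2\gamma^2\epsilon^2w}{rd}.\tag{5}$$

*All users.* Let $P_z$ be the law of the transcript. The product form gives $P_{z^{sj}}/P_z=\prod_i(1+\delta_{i,sj})$. Also, $(1+\delta_{i,sj})P_z$ is the law of the transcript when only user $i$ draws data from $z^{sj}$. Hence $\delta_{i,sj}$ has mean zero under $P_z$.

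Using $-\log(1+\delta)\le-\delta+\delta^2/(1+\delta)$ and $1+\delta_{i,sj}\ge e^{-1}$, we get from (5)
$$\frac1{rd}\sum_{s,j}\mathrm{KL}(P_z\|P_{z^{sj}})\le\frac{5e\,nf^2\gamma^2\epsilon^2w}{r^2d^2}=\frac{5ef^2\gamma^2}{\kappa^2}\le\frac12 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

A new user has type $s$ and does not rate item $j$ with probability $(f/r)(1-1/d)^w\ge f/(4r)$. On this event, reveal the type and all of $z$ except $z_{sj}$. The user's own ratings then say nothing about $z_{sj}$. Applying Lemma A.5 and averaging over $s,j$ gives $\mathbb E_z\mathcal R_{\rm new}\ge f\gamma^2/8$. ∎

## C Proofs of Section 3

**Proof of Lemma 3.1.** Each value of $b$ has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these bounds is $e^\epsilon$.

For $X\ne0$ we have $\mathbb E[G\operatorname{sign}\langle G,X\rangle]=\sqrt{2/\pi}\,X/\|X\|_F$, so $\hat X$ is unbiased. Moreover, $|\langle\hat X,U\rangle|\le(3R/\epsilon)|\langle G,U\rangle|$, so $\hat X$ is $CR/\epsilon$-subgaussian. Centering and averaging $B$ independent copies gives the claim (Vershynin, 2018, Section 2.6). ∎

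## D Proofs of Section 4

We repeatedly use $\eta\ge1/w\ge1/d$, $\eta\beta_t\ge d^{-2}$ and $d\ge w\ge C_0rL^3$.

### D.1 Proof of Lemma 4.3

**Sensitivity.** Almost surely $x$ lies in the range of $\Sigma$, so $x=P_\ge x+P_<x$. Since $P_\ge\preceq\Sigma/\eta$, we have $\|P_\ge Z\|^2\le\beta_t$. Also $\|P_<Z\|^2\le1/L\le\beta_t$. Thus $\|Z^\top x\|\le2\sqrt{\beta_t}$. Incoherence gives
$$\|Z^\top x\|^2\le\|Z^\top\Sigma Z\|\;x^\top\Sigma^+x\le\mu r\eta\beta_t.$$
Together, these bounds give $\|Z^\top x\|\le2\sqrt{a\beta_t}$.

Given $\theta$, the vector $h-Z^\top x$ is the sum of the $w'$ independent mean-zero vectors
$$\zeta_l=\big(\sqrt d\,y_lZ^\top e_{j_l}-Z^\top x\big)/w'.$$
Regularity gives $\|\zeta_l\|\le6\sqrt w/w'\le18/\sqrt w$ and $\sum_l\mathbb E\|\zeta_l\|^2\le\|Z\|_F^2/w'\le24r/w$. For large $C_1$, Lemma A.2 yields
$$\mathbb P\{\|h\|>\tau_t\}\le d^{-10}.\tag{6}$$

**Bounding Prod.** Given $\theta$, the vector $u'$ has mean $x$ and is independent of $h$. Since $\|h\|\le\sqrt d$, the truncation bias has Frobenius norm at most $d^{-9}\le\sigma/2$ by (6). By Lemma 3.1, the centered error is subgaussian with parameter
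$$\frac{C\tau_t\sqrt{d/w}}{\epsilon\sqrt{B_t}}\le\frac{C\eta}{\sqrt{C_2d}}\le\sigma$$
for large $C_2$. The sum of the two is $2\sigma$-subgaussian.

**Bounding Gram.** The truncation bias is at most $2d^{-9}\le\eta\beta_t/16$. For $C_0\ge C_1^2$ we have $\tau_t\le3\sqrt{\beta_t}$. By Lemmas 3.1 and A.1, with probability at least $1-d^{-10}$ the centered error has norm at most
$$C\sqrt{rL}\cdot\frac{\tau_t^2\sqrt J}{\epsilon\sqrt{B_t}}\le C\tau_t\eta\,\frac{L\sqrt{rw}}d\le\frac{C\tau_t\eta}{\sqrt{C_0L}}\le\frac{C\eta\beta_t}{\sqrt{C_0}}.$$
This is at most $\eta\beta_t/16$ for large $C_0$. ∎

### D.2 Proof of Lemma 4.4

If $H(W)\preceq I$, then $\|W\|\le1$ and $(QW)^\top\Sigma(QW)\preceq\eta\beta_tI$, so $QW$ is $t$-damped. Initially $H=\frac12(\eta\beta_tI+Q^\top\Sigma Q)$, which satisfies $H\preceq I$ and $\|H^{-1}\|\le2d^2$.

Suppose that $0\prec H\preceq I$ before an update (2). By Lemma 4.3, except with probability $d^{-10}$,
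$$H+\tfrac18I\preceq D\preceq H+\tfrac38I.$$
The new matrix is $H_+=D^{-1/2}HD^{-1/2}$. It satisfies $0\prec H_+\preceq I$ and
$$\|H_+^{-1}\|=\|H^{-1/2}DH^{-1/2}\|\le1+\tfrac38\|H^{-1}\|.$$
After $J$ updates, $\|H^{-1}\|\le\frac85+2^{-J}\cdot2d^2\le2$. ∎

### D.3 Proof of Lemma 4.5

By construction, $\|Q\|\le1$ and $\|Q^\top y\|\le\|Y^\top y\|/(2\eta)$ for every $y$. Hence
$$\|P_<Q\|\le\frac{\eta\|P_<Z\|+\|P_<F\|}{2\eta}\le L^{-1/2}.$$

For the rows, write $e_j=y+y'$ with $y=P_\ge e_j$. Since $\Sigma_{jj}\le1/d$ and $\eta\ge1/w$,
$$\|y\|^2\le\Sigma_{jj}/\eta\le w/d,\qquad\|\Sigma y'\|^2\le\eta\Sigma_{jj}\le\eta^2w/d .$$
It follows that
$$\|Y^\top y'\|\le\|\Sigma y'\|+\|F^\top e_j\|+\|F\|\|y\|\le3\eta\sqrt{w/d}.$$
Therefore $\|Q^\top e_j\|\le\|y\|+\|Y^\top y'\|/(2\eta)\le3\sqrt{w/d}$. ∎

## E Proofs of Section 5

### E.1 Proof of Theorem 5.1

Truncation ensures $\|X\|_F\le R$ for every dataset, and each user answers at most once. Lemma 3.1 therefore gives privacy. There are at most $T(J+1)=O(L^2)$ rounds.

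Since $\sum_t\beta_t\le T/L+2\le C$ and $d^2/(\epsilon^2w)=n\kappa^2/r^2$, the number of users is at most
$$\sum_{t<T}(2B_t+J)\le CC_2\Big(a+\frac{C_1^2rL^3}w\Big)\frac{n\kappa^2}{(r\eta)^2}+CL^2.$$

By the definition of $\eta$, we have $(r\eta)^2\ge C_3^2\kappa^2rL^3/w$. Also, either $r\eta\ge C_3\kappa$ or $r\eta\ge C_3\mu\kappa^2$, and both imply $(r\eta)^2\ge C_3\kappa^2a$. So the first term is at most $n/2$ for large $C_3$.

Finally, $r\eta\le1$ implies $n\ge C_3^2r^3d^2L^3/(\epsilon^2w^2)\ge C_3^2L^3$. So the second term is also at most $n/2$. ∎

### E.2 Proof of Theorem 5.2

We show that $\mathcal R\le Cr\eta$. For a new user, Lemma 2.1 and $0\preceq Q_TQ_T^\top\preceq I$ give
$$\mathcal R_{\rm new}\le\mathbb E\operatorname{tr}\big((I-Q_TQ_T^\top)\Sigma\big)+3k/w.\tag{7}$$
We may assume $\Sigma\ne0$. Write $\Sigma=V\Lambda V^\top$, where $V$ has $s\le r$ orthonormal columns and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s)\succ0$.

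**The good event.** Put $Z_0:=0$ and $F_t:=Y_t-\Sigma Z_{t-1}$. Let $\mathcal E_t$ be the event that $F_1,\dots,F_t$ satisfy (3) and that the conclusion of Lemma 4.4 holds in iterations $1,\dots,t-1$. On $\mathcal E_t$, the matrix $Q_t$ is regular by Lemma 4.5.

If $Z_t$ is $t$-damped, Lemma 4.3 shows that $F_{t+1}$ is $4\sigma$-subgaussian given the past. The same holds for $F_1$. Apply Lemma A.1 to $F$, to its rows, and to $V^\top F$. Each of the following bounds fails with probability at most $d^{-10}$:
$$\|F\|\le Cc_0\eta,\qquad\|F^\top e_j\|\le Cc_0\eta\sqrt{rL/d},\qquad\|V^\top F\|\le Cc_0\eta\sqrt{rL/d}.$$
For small $c_0$ these bounds imply (3). With Lemma 4.4, we get $\mathbb P(\mathcal E_T^c)\le T(d+2+J)d^{-10}\le\eta$.

**Normalization.** Define
$$A_t:=V^\top Y_t,\qquad N_t:=\eta^2(A_tA_t^\top)^{-1},\qquad K_t:=V^\top Q_tQ_t^\top V.$$
Because of the added Gaussian noise, $A_t$ has full row rank almost surely. On $\mathcal E_t$ we have $\|(I-VV^\top)Y_t\|\le\|F_t\|\le\eta$, so $Y_t^\top Y_t\preceq A_t^\top A_t+\eta^2I$. Hence
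$$K_t\succeq A_t(A_t^\top A_t+5\eta^2I)^{-1}A_t^\top=(I+5N_t)^{-1}.\tag{8}$$

**Damping.** Let $U:=V^\top Q_t$ and $\Lambda_t:=\Lambda/(\eta\beta_t)$. Since $W_t$ is square, the bound $H(W_t)\succeq\frac12I$ implies $W_tW_t^\top\succeq\frac12(I+U^\top\Lambda_tU)^{-1}$. The push-through identity gives
$$U(I+U^\top\Lambda_tU)^{-1}U^\top=(K_t^{-1}+\Lambda_t)^{-1}.$$
Combining these with (8),
$$(V^\top Z_tZ_t^\top V)^{-1}\preceq2\,(I+5N_t+\Lambda_t).\tag{9}$$

**The power step.** Condition on the past up to $Z_t$, and suppose that $\mathcal E_t$ holds and that damping succeeded. We have $A_{t+1}=M+V^\top F_{t+1}$ with $M=\Lambda V^\top Z_t$. By Lemmas 4.3 and A.4, $(A_{t+1}A_{t+1}^\top)^{-1}\preceq\chi(MM^\top)^{-1}$, where $\chi$ has conditional mean at most $C$. Then (9) gives
$$N_{t+1}\preceq2\chi\eta^2\,\Lambda^{-1}(I+5N_t+\Lambda_t)\Lambda^{-1}.$$

Since $\Lambda$ is diagonal, each diagonal entry obeys its own recursion. Let $m_{t,i}:=\mathbb E[(N_t)_{ii}\mathbf 1_{\mathcal E_t}]$. If $\lambda_i\ge C'\eta$ for a large constant $C'$, then
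$$m_{t+1,i}\le\frac14m_{t,i}+\frac{C\eta}{\lambda_i\beta_t}.$$
Lemma A.4 also gives $m_{1,i}\le C\eta^2/\sigma^2\le Cd$. Using $\beta_t\ge2^{t-T}$ and $4^{1-T}\le d^{-2}$, we obtain
$$m_{T,i}\le\frac Cd+\frac{C\eta}{\lambda_i}\sum_{t<T}4^{-(T-1-t)}\,2^{T-t}\le\frac{C\eta}{\lambda_i}.\tag{10}$$

**Summing the errors.** The trace in (7) equals $\sum_i\lambda_i(1-(K_T)_{ii})$, and it is always at most $1$. On $\mathcal E_T$, inequality (8) gives $I-K_T\preceq5N_T$.

By (10), an index with $\lambda_i\ge C'\eta$ contributes at most $C\eta$ in expectation on $\mathcal E_T$. Any other index contributes at most $\lambda_i<C'\eta$. The event $\mathcal E_T^c$ contributes at most $\eta$. Hence $\mathcal R_{\rm new}\le Cr\eta+24r/w\le Cr\eta$, and Lemma 2.3 gives the bound on $\mathcal R$.

For $\mu=\infty$, the last term of the bound is at most $\kappa$. The minimax statement follows from Theorem 2.4, since predicting zero has risk at most $1$. ∎

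## F Analysis of the Alternative Method

Here we prove Theorem 4.1.

**Upper bound.** Every user applies (1) to $X=uu'^\top$ with $R=12d/w$. Let $\hat\Sigma$ be the symmetrized average. Lemmas 3.1 and A.1 give
$$\mathbb E\|\hat\Sigma-\Sigma\|\le\frac{Cd^{3/2}}{\epsilon w\sqrt n}.$$
Let $P$ and $\hat P$ project onto $r$ leading eigenvectors of $\Sigma$ and $\hat\Sigma$. Then
$$\operatorname{tr}((I-\hat P)\Sigma)=\operatorname{tr}((P-\hat P)\Sigma)\le\operatorname{tr}((P-\hat P)(\Sigma-\hat\Sigma))\le2r\|\hat\Sigma-\Sigma\|.$$
By Lemmas 2.1 and 2.3, the prediction $\sqrt d\,\hat Pv$ has risk $O(r/w+\kappa\sqrt{d/w})$.

**Lower bound.** The term $r/w$ comes from Theorem 2.4. For the other term, put $\kappa_1:=\kappa\sqrt{d/w}$ and $\gamma^2:=\min\{1,\kappa_1\}/8$. Let $z\in\{\pm1\}^{r\times d}$ be uniform. Each user draws a uniform type $s$ and a uniform sign, has $\theta=\pm\gamma z_s$, and gives ratings in $\{\pm1\}$. As in Appendix B.3, every such instance lies in $\mathcal D(r,1)$.

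*One message.* Fix the public coins, a user and a message. Let $q(S)$ be the probability of this message on data $S$. For $y\in\{\pm1\}^d$, let $g(y)$ be the mean of $q(S)$ when $\theta=\gamma y$. Given $z$, the message has probability
$$p_z=\frac1r\sum_s\frac{g(z_s)+g(-z_s)}2.$$
Symmetrization removes the odd Fourier coefficients of $g$. Since the rows are independent,
$$\operatorname{Var}_zp_z\le\frac1r\sum_{|A|\ge2}\hat g(A)^2.\tag{11}$$

Draw $y$ uniformly, and then draw $S$ with $\theta=\gamma y$. Put $m_j:=\mathbb E[y_j\mid S]$, and let $n_j$ count the ratings of item $j$. The posterior of $y$ is a product measure, so $\hat g(A)=\mathbb E[q\prod_{j\in A}m_j]$.

Given the rated items, the $m_j$ are independent with mean zero. Hence the products $\prod_{j\in A}m_j$ are orthogonal. One rating of item $j$ carries at most $\gamma^2$ nats about $y_j$, so Pinsker's inequality bounds the conditional second moment of $m_j$ by $2\gamma^2n_j$. Since $\mathbb E\prod_{j\in A}n_j\le(w/d)^{|A|}$,
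$$\mathbb E\prod_{j\in A}m_j^2\le(2\gamma^2w/d)^{|A|}\le(2\gamma^2w/d)^2\qquad\text{for }|A|\ge2.$$
Bessel's inequality, (4) and (11) now give
$$\operatorname{Var}_zp_z\le\frac{4\gamma^4w^2\epsilon^2}{rd^2}\,q_{\min}^2.$$

*All messages.* The information that one user's message carries about $z$ is at most the sum over messages of $\operatorname{Var}_zp_z/\mathbb E_zp_z$. We have $\mathbb E_zp_z\ge q_{\min}$, and the values $q_{\min}$ sum to at most $1$. In one round, the users' messages are independent given $z$. Therefore
$$I(z;\Pi)\le\frac{4n\gamma^4w^2\epsilon^2}{rd^2}=\frac{4\gamma^4}{\kappa_1^2}\,rd\le\frac{rd}{16}.$$

Reveal to a new user their type $s$, their sign, and the entries $z_{s,\Omega}$ on their set $\Omega$ of rated items. The ratings then add no information about $z$. Independence of the entries of $z$ gives
$$\sum_{j\notin\Omega}I(z_{sj};\Pi\mid z_{s,\Omega})\le I(z_s;\Pi),\qquad\sum_sI(z_s;\Pi)\le I(z;\Pi).$$
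On average at least $d/4$ items are unrated. Lemma A.5 therefore yields
$$\mathbb E_z\mathcal R_{\rm new}\ge\gamma^2\Big(\frac14-\frac{2I(z;\Pi)}{rd}\Big)\ge\frac{\gamma^2}8 .$$
Lemma 2.3 completes the proof. ∎
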